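# Superlinear Convergence of a BFGS Trust Region Method for Nonlinear Equations with Singular Positive Semidefinite Jacobians under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

Abstract—**The known superlinear convergence theorem for the BFGS trust region method under a local error bound assumes that the BFGS matrices approach the Jacobian. We show that this assumption excludes singular limits, and we remove it. Let the Jacobian be Hölder continuous, and symmetric positive semidefinite at the solutions near a given one, and let the error bound hold there with a constant of at least one. For every positive definite initial matrix, every infinite run that starts close enough then converges R-superlinearly, although the trust region constraint may be active at every iteration. A modified method converges locally Q-superlinearly for any error bound constant. Under global smoothness and descent conditions, it does so from every starting point.**

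Index Terms—**nonlinear equations, BFGS, trust region method, singular Jacobian, local error bound, superlinear convergence**

## I. Introduction

THIS paper concerns the system

$$F(x)=0, \tag{1}$$

with a continuously differentiable map $F:R^n\to R^n$, Jacobian $J(x)$ and nonempty solution set $X^*$. We write $F_k=F(x_k)$, $J_k=J(x_k)$ and $f=\frac12\|F\|^2$. The norm is the 2-norm, and $N(x,b)$ is the closed ball of radius $b$ about $x$.

Quasi-Newton methods solve (1) from values of $F$ alone. In the trust region method of Yuan, Wei and Lu [17], the trial step $d_k^p$ solves

$$\min\ q_k(d)=\tfrac12\|F_k+B_kd\|^2\quad\text{s.t.}\quad\|d\|\le\Delta=c^p\|F_k\|, \tag{2}$$

where $0<c<1$ and $p$ counts the rejected trials. The matrices follow the BFGS formula

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad y_k=F(x_k+s_k)-F_k. \tag{3}$$

When solutions are not isolated, the Jacobian is singular. The usual substitute for nonsingularity is the following condition [16].

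Definition 1.1: A local error bound with constant $c_1>0$ holds on $N(x^*,b)$ if

$$c_1\,dist(x,X^*)\le\|F(x)\|,\quad\forall x\in N(x^*,b). \tag{4}$$

Fu [6, Theorem 3.1] studied runs of this method that approach $X^*$ near $x^*$. Assuming (4) with $c_1\ge1$ and a Hölder continuous Jacobian of order $\upsilon$, Fu proved

$$dist(x_{k+1},X^*)=O(dist(x_k,X^*)^{1+\upsilon}). \tag{5}$$

That theorem makes three assumptions on the generated matrices. They are bounded, they satisfy $\|(J_k-B_k)^TF_k\|=O(\|d_k^p\|)$, and

$$\|B_k-J_k\|=O(dist(x_k,X^*)). \tag{6}$$

Proposition 3.1 below shows that, for a positive definite $B_0$, these hypotheses force a positive definite Jacobian at the limit of any infinite run. The singular case is therefore not covered.

Other results do not close this gap. The superlinear theorems under error bounds in [1], [10], [15], [16], [18] use Jacobians, or approximations whose accuracy is assumed. The superlinear theorems for BFGS in [2], [4], [8], [11], [14] need a nonsingular Jacobian or Hessian. For convex minimization under the Polyak–Łojasiewicz inequality, Ding, Jin, Yang and Zhou [5] recently proved a linear rate for line search BFGS.

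We remove all three assumptions on the matrices. In their place we ask that $J$ be symmetric positive semidefinite at the solutions near $x^*$. We keep Hölder continuity and $c_1\ge1$. Our main result, Theorem 3.1, gives R-superlinear convergence of every infinite run of the unchanged method, for **any** positive definite $B_0$ and all sufficiently close $x_0$. This rate is weaker than (5), and some loss is unavoidable. In Example 4.1 the map is linear, the full quasi-Newton step is never feasible, and no order above one is attained. Theorem 3.2 treats a modified method, for which the rate is Q-superlinear and $c_1\ge1$ is not needed.

The proofs use the trace and determinant function of Byrd and Nocedal [4] and the projection argument of Broyden, Dennis and Moré [2]. We compare $B_k$ with a shifted Jacobian. Li and Fukushima [12] put such a shift into the update, whereas here it occurs only in the analysis. Blocks of $n+1$ steps were used for the SR1 method in [3]. The new point is Lemma 3.1: a block of accurately modelled trust region steps with slow progress produces common eigenvectors of the Jacobian and the limiting BFGS matrix.

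Section II states the method and proves linear convergence. Section III establishes the superlinear rates. Section IV contains examples, and Section V concludes.

## II. The BFGS trust region method and its convergence

For a trial step $d$, put

$$Ared_k(d)=f(x_k)-f(x_k+d),\qquad Pred_k(d)=q_k(0)-q_k(d).$$

**Algorithm 2.1.**

Step 0. Choose $\rho,c\in(0,1)$, $x_0$, a symmetric positive definite $B_0$, and nondecreasing caps $\bar p_k\in\{0,1,\dots,\infty\}$ with $\bar p_k\to\infty$. Set $k:=0$.

Step 1. If $F_k=0$, stop. Otherwise set $p:=0$.

Step 2. Compute $d_k^p$ from (2).

Step 3. If $Ared_k(d_k^p)\ge\rho\,Pred_k(d_k^p)$, set $s_k=d_k^p$ and $x_{k+1}=x_k+s_k$. If the test fails and $p<\bar p_k$, increase $p$ by one and return to Step 2. If it fails and $p=\bar p_k$, set $s_k=-F_k$ and $x_{k+1}=x_k$ (a null iteration).

Step 4. Apply (3) if $y_k^Ts_k>0$, and keep $B_{k+1}=B_k$ otherwise. Increase $k$ by one and return to Step 1.

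For $\bar p_k\equiv\infty$ this is the algorithm of [6] with zero tolerance. Its inner loop may then be endless (Example 4.2), which finite caps prevent. Our results hold for both choices. A run is *infinite* if it produces $x_k$ for every $k$.

The residual norms never increase, $\|s_k\|\le\|F_k\|$, and every $B_k$ is positive definite. Let $d$ solve (2), and let $h=F_k+B_kd$ be the model residual. The optimality conditions [13, Theorem 4.1] give a multiplier $\lambda\ge0$, zero unless $\|d\|=\Delta$, such that

$$d=-B_k(B_k^2+\lambda I)^{-1}F_k,\qquad h=\lambda(B_k^2+\lambda I)^{-1}F_k,\qquad B_kh=-\lambda d. \tag{7}$$

Hence $\|h\|^2\le F_k^Th\le\|F_k\|^2$, and

$$Pred_k(d)=\tfrac12\|B_kd\|^2+\lambda\|d\|^2\le\min\{-F_k^TB_kd,\ \tfrac12\|F_k\|^2\}. \tag{8}$$

Assumption 2.1 There are $x^*\in X^*$ and $b>0$ with the following properties.

(1) The error bound (4) holds with some $c_1>0$.

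(2) For some $c_2>0$ and $\upsilon\in(0,1]$, $\|J(x)-J(x')\|\le c_2\|x-x'\|^\upsilon$ on $N(x^*,b)$.

(3) $J(z)$ is symmetric positive semidefinite for every $z\in X^*\cap N(x^*,b)$.

Away from $X^*$ the Jacobian may be nonsymmetric or indefinite. Assumption 2.1 is in force throughout this section. Let $L\ge1$ bound $\|J\|$ on $N(x^*,b)$, and put $b'=b/(L+2)$.

Lemma 2.1: There is $c_3>0$ with the following property. Let $x\in N(x^*,b')$ and $z\in X^*\cap N(x^*,2b')$. Put $A=J(z)$, and let $P$ be the orthogonal projector onto its range. Then $A\succeq c_1P$. For every $\epsilon\ge c_3\|x-z\|^\upsilon$ and $\|d\|\le\|F(x)\|$,

$$\|F(x+d)-F(x)-Ad\|\le\epsilon\|d\|,\qquad\|F(x)-PF(x)\|\le\epsilon\|F(x)\|. \tag{9}$$

Proof: The segment from $x$ to $x+d$ lies in $N(x^*,b)$ and within $(L+1)\|x-z\|$ of $z$. This gives the first inequality. If $\bar x$ is a solution nearest to $x$, the segment from $x$ to $\bar x$ lies within $2\|x-z\|$ of $z$. By (4),

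$$\|F(x)-A(x-\bar x)\|\le c_2(2\|x-z\|)^\upsilon\|F(x)\|/c_1,$$

which gives the second.

Let $Av=\beta v$ with $\beta>0$ and $\|v\|=1$, and let $t\downarrow0$. A solution $\bar x$ nearest to $z+tv$ satisfies $\|\bar x-z\|\le2t$ and $0=F(\bar x)=A(\bar x-z)+o(t)$. Thus $v^T(\bar x-z)=o(t)$, and $dist(z+tv,X^*)\ge t-o(t)$. Since $\|F(z+tv)\|=\beta t+o(t)$, (4) yields $\beta\ge c_1$. ■

The next lemma describes one update near a singular matrix.

Lemma 2.2: Let $A$ be symmetric positive semidefinite with $\|A\|\le L$, let $0<t\le1$, and put $G=A+t^2I$. Suppose that $s^TAs>0$ and

$$\|y-As\|\le t^2\|s\|,\qquad\sigma:=\frac{2t\|s\|}{\sqrt{s^TAs}}\le\frac14.$$

Then $y^Ts>0$. For a symmetric positive definite $B$, its BFGS update $B_+$ with the pair $(s,y)$ has the following properties.

(1) If $B\succeq mG$ with $0<m\le1$, then $B_+\succeq m(1-3\sigma)G$.

(2) With $\Psi(B)=\operatorname{tr}(G^{-1}B)-\ln\det(G^{-1}B)-n\ge0$ and $\xi=\min\{1,\|(B-A)s\|/\|s\|\}$,

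$$\xi^2\le16(L+1)^2\,[\Psi(B)-\Psi(B_+)+3\sigma^2].$$

Proof: Put

$$X=G^{-1/2}BG^{-1/2},\qquad u=\frac{G^{1/2}s}{\|G^{1/2}s\|},\qquad v=\frac{G^{-1/2}y}{\|G^{1/2}s\|}.$$

Since $\|y-Gs\|\le2t^2\|s\|$ and $\|G^{-1/2}\|\le1/t$, we have $\|v-u\|\le\sigma$. So $v^Tu>0$, and $X_+=G^{-1/2}B_+G^{-1/2}$ is the BFGS update of $X$ with the pair $(u,v)$.

For a unit vector $z$,

$$\begin{aligned}z^TX_+z&=\min_\alpha\,(z-\alpha u)^TX(z-\alpha u)+\frac{(v^Tz)^2}{v^Tu}\\&\ge m\left[1-(u^Tz)^2+(1-\sigma)\big((u^Tz)^2-2\sigma\big)\right]\ge m(1-3\sigma).\end{aligned}$$

This proves (1).

For $w=au+w^\perp$ with $a>0$ and $w^\perp\perp u$, define $\omega(w)=a-1-\ln a+\|w^\perp\|^2/a$. Taking traces and using $\det X_+=\det X\cdot v^Tu/u^TXu$, we obtain

$$\Psi(B_+)-\Psi(B)=\omega(v)-\omega(Xu).$$

Taylor's formula gives $\omega(v)\le2\sigma^2$. Treating $a\le2$ and $a>2$ separately gives $\omega(w)\ge\frac18\min\{1,\|w-u\|^2\}$. Finally,

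$$\xi\le(L+1)\min\{1,\|Xu-u\|\}+t^2,\qquad t^4\le L\sigma^2/4.$$

Squaring the first of these inequalities and substituting proves (2). ■

Let $A$ be as in Lemma 2.1. We call iteration $k$ *$(m,\epsilon)$-regular* for $A$ if $B_k\succeq mA$ and (9) holds at $x=x_k$. We also put

$$\xi_k=\min\{1,\|(B_k-A)s_k\|/\|s_k\|\}.$$

The following lemma needs no upper bound on $B_k$.

Lemma 2.3: For each $m>0$ there are $\gamma,\eta,\tau,\theta\in(0,1)$ and an integer $p_0$, independent of $A$ and $k$, such that every $(m,\epsilon)$-regular iteration with $\epsilon\le\tau$ has the following properties.

(1) Every trial step satisfies

$$Pred_k(d)\ge\gamma\|F_k\|\Delta,\qquad\|h\|^2\le\left(\sqrt{\lambda/(mc_1)}+\epsilon\right)\|F_k\|^2. \tag{10}$$

(2) $s_k^TAs_k\ge\eta\|s_k\|^2$.

(3) If $\xi_k\le\tau$ and $\bar p_k\ge p_0$, a step with $p\le p_0$ is accepted, and $\|F_{k+1}\|\le\theta^2\|F_k\|$.

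Proof: We omit the index $k$. Put $\gamma=\min\{1/32,mc_1/4\}$, and require $\tau\le\rho\gamma/2$.

(1) By (7) and regularity,

$$mc_1\|Ph\|^2\le h^TBh\le\lambda\|d\|\|F\|.$$

Together with $\|h\|^2\le F^Th\le\|F\|\|Ph\|+\epsilon\|F\|^2$, this gives the second inequality in (10). If $\|Bd\|\ge\|F\|/4$, the first follows from (8). Otherwise $\|Ph\|\ge\|F\|/2$, so $\lambda>0$ and

$$\|d\|=\Delta,\qquad\lambda\Delta\ge\gamma\|F\|. \tag{11}$$

Again (8) gives the first inequality.

(2) An accepted step satisfies $\rho\gamma\|F\|\|s\|\le Ared(s)\le\|F\|\|y\|$. Hence $\|As\|\ge\rho\gamma\|s\|/2$, and $s^TAs\ge\rho^2\gamma^2\|s\|^2/(4L)$. In a null iteration, $s^TAs\ge c_1\|PF\|^2\ge c_1\|s\|^2/2$.

(3) By (9), the trial with index $p$ satisfies

$$Ared(d^p)\ge-F^TAd^p-\big(\tau+(L+1)^2c^p\big)c^p\|F\|^2. \tag{12}$$

Suppose that the iteration is null. Then $\|(B-A)F\|\le\tau\|F\|$. By (8) and (12),

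$$Ared(d^{p_0})\ge Pred(d^{p_0})-\big(2\tau+(L+1)^2c^{p_0}\big)c^{p_0}\|F\|^2.$$

For small $\tau$ and large $p_0$, (10) shows that this trial is accepted, a contradiction.

Suppose next that $s=d^p$ is accepted with $p>p_0$. Put $\Delta=c^p\|F\|$, and let $d=d^{p-1}$ be the preceding, rejected trial. For large $p_0$ we have $\|Bs\|\le(L+1)\Delta<\|F\|/4$. By (11), $\|s\|=\Delta$, and the multiplier of $s$ satisfies $\lambda\ge\gamma c^{-p}$. By (7),

$$q(z)=q(s)-\lambda s^T(z-s)+\tfrac12\|B(z-s)\|^2.$$

Since $q(d)\le q(s/c)$, we get $s^Td\ge\Delta^2/c-\|Bs\|^2/(2c^2\lambda)$. As $\|d\|\le\Delta/c$, it follows that

$$\|d-s/c\|^2\le\frac{\|Bs\|^2}{c^3\lambda}\le\frac{(L+1)^2}{\gamma c^3}\,c^p\Delta^2.$$

By concavity, $c\,Pred(d)\le Pred(cd)\le Pred(s)$. Also $-F^TAs\ge Pred(s)-\tau\|F\|\Delta$ by (8). Inserting these estimates into (12) for $d$ gives

$$Ared(d)\ge Pred(d)-C(\tau+c^{p/2})\|F\|\Delta,$$

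where $C$ depends only on $L,c,\gamma$. For small $\tau$ and large $p_0$, (10) shows that $d$ is accepted, again a contradiction.

Thus $p\le p_0$ and $Ared(s)\ge\rho\gamma c^{p_0}\|F\|^2$. Take $\theta=(1-2\rho\gamma c^{p_0})^{1/4}$. ■

Theorem 2.1: Let Assumption 2.1 hold. For every $\kappa\ge1$ there is $\delta>0$ such that every infinite run of Algorithm 2.1 with

$$\|x_0-x^*\|\le\delta,\qquad\kappa^{-1}I\preceq B_0\preceq\kappa I \tag{13}$$

converges at least R-linearly to some $\hat x\in X^*$. Moreover, for $A=J(\hat x)$ and some $m>0$, iteration $k$ is $(m,\epsilon_k)$-regular with $\tau\ge\epsilon_k\to0$, and

$$\lim_{K\to\infty}\frac1K\sum_{k<K}\xi_k^2=0. \tag{14}$$

Proof: Put $m=1/(2\kappa(L+1))$, and take the constants of Lemma 2.3. Fix $t>0$ with

$$2t/\sqrt\eta\le1/4,\qquad192(L+1)^2t^2/\eta\le\tau^2/2.$$

For this $t$, the value $\Psi(B_0)$ has a bound $\Psi_0$ depending only on $n,\kappa,L,t$. Define

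$$K_0=16(L+1)^2\Psi_0/\tau^2+\#\{k:\bar p_k<p_0\},\qquad C_0=\theta^{-2K_0},$$

$$R=C_0L\delta\left(\frac1{1-\theta}+\frac1{c_1}\right),\qquad\epsilon_k=c_3(R\theta^k)^\upsilon.$$

Choose $\delta$ so small that

$$\delta+R\le b',\qquad\epsilon_0\le\min\{\tau,t^2\},\qquad\sum_k6\sqrt{\epsilon_k/\eta}\le\tfrac12.$$

We prove by induction that

$$\|F_k\|\le C_0\theta^k\|F_0\|. \tag{15}$$

This is clear for $k=0$. Suppose that it holds for $k\le K$. Then $x_0,\dots,x_K\in N(x^*,b')$. Let $z$ be a solution nearest to $x_K$, and put $A=J(z)$. Summing the step lengths and using (4) gives $\|x_k-z\|\le R\theta^k$. So (9) holds at $x_k$ with $\epsilon=\epsilon_k$ for $k\le K$.

We claim that, for $k\le K$,

$$B_k\succeq2m\prod_{j<k}\left(1-6\sqrt{\epsilon_j/\eta}\right)(A+\epsilon_kI)\succeq mA. \tag{16}$$

For $k=0$ this follows from (13). If it holds for $k$, then iteration $k$ is regular, and Lemma 2.3(2) gives $s_k^TAs_k\ge\eta\|s_k\|^2$. Lemma 2.2, with $\sqrt{\epsilon_k}$ in place of $t$, shows that the update is performed and that (16) holds for $k+1$.

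Now sum Lemma 2.2(2), with the fixed $t$, over $k\le K$:

$$\sum_{k\le K}\xi_k^2\le16(L+1)^2\Psi_0+192(L+1)^2\frac{t^2}\eta(K+1). \tag{17}$$

At most $K_0+(K+1)/2$ of these indices fail the hypotheses of Lemma 2.3(3). Each of the others reduces the residual by the factor $\theta^2$. This proves (15) for $K+1$.

Consequently $x_k\to\hat x\in X^*$ and $\|x_k-\hat x\|\le R\theta^k$. The proof of (16) now applies to $A=J(\hat x)$ and all $k$, which gives regularity. For any smaller $t>0$, the summation in (17) can be started at the first index with $\epsilon_k\le t^2$. The upper limit of the averages in (14) is therefore at most $192(L+1)^2t^2/\eta$. Let $t\to0$. ■

## III. Local convergence rate

Relation (14) says that the model is accurate along most accepted steps. It says nothing about rejected trials, or about the length of $B_k^{-1}F_k$, which may have a large component in the null space of $J(\hat x)$. The next lemma deals with both difficulties.

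Lemma 3.1: In the setting of Theorem 2.1, let $c_1\ge1$. For every $\varepsilon>0$ there is $\tau'>0$ such that

$$\|F_{k+n+1}\|\le\varepsilon\|F_k\|$$

whenever $k\ge1/\tau'$ and $\xi_k,\dots,\xi_{k+n}\le\tau'$.

Proof: Otherwise there is a sequence of indices $k\to\infty$ along which $\xi_k,\dots,\xi_{k+n}\to0$ and $\|F_{k+n+1}\|>\varepsilon\|F_k\|$. All limits below are taken along subsequences of it. Put $A=J(\hat x)$.

*The limiting block.* By Lemma 2.3(3), iterations $k,\dots,k+n$ eventually accept steps with $p\le p_0$. By (8), their multipliers are at most $c^{-2p_0}/2$. We may therefore assume that the multiplier of $s_{k+j}$ tends to some $\lambda_j$, and that

$$\frac{F_{k+j}}{\|F_k\|}\to u_j\ \ (0\le j\le n+1),\qquad\frac{s_{k+j}}{\|F_k\|}\to w_j\ \ (0\le j\le n),\qquad(I+B_k)^{-1}\to T.$$

Every $u_j$ is nonzero. By (9), it lies in the range of $A$, and

$$Aw_j=u_{j+1}-u_j. \tag{18}$$

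Since $\xi_{k+j}\to0$, the model residual of $s_{k+j}$, divided by $\|F_k\|$, also tends to $u_{j+1}$. The second inequality in (10) then shows that $\lambda_j>0$.

In each update of the block, both $y$ and $Bs$ equal $As+o(\|s\|)$, and $s^TAs\ge\eta\|s\|^2$. Hence $B_{k+j+1}-B_{k+j}\to0$ by (3). Since $\|(I+B)^{-1}-(I+B')^{-1}\|\le\|B-B'\|$ for $B,B'\succeq0$, all the matrices $(I+B_{k+j})^{-1}$ tend to $T$. From $B_k\succeq mA$ we get $T\preceq(I+mA)^{-1}$, and so

$$Tz=z\quad\Longrightarrow\quad Az=0. \tag{19}$$

*Common eigenvectors.* Write the eigenvalues of $T$ as $1/(1+\beta)$ with $\beta\in[0,\infty]$. The functions $\lambda/(\beta^2+\lambda)$ and $\beta/(\beta^2+\lambda)$, taken as zero at $\beta=\infty$, are jointly continuous for $\lambda>0$ and $\beta\in[0,\infty]$. So (7) passes to the limit. On the eigenspace belonging to $\beta$, the components satisfy

$$u_{j+1}=\frac{\lambda_j}{\beta^2+\lambda_j}u_j,\qquad w_j=-\frac\beta{\beta^2+\lambda_j}u_j.$$

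In particular, $u_1$ has no component with $\beta=\infty$. It has none with $\beta=0$ either, by (19). Thus $u_1=v_1+\dots+v_\ell$ with $\ell\le n$, where the $v_i$ are nonzero eigenvectors of $T$ belonging to distinct $\beta_i\in(0,\infty)$.

Put $\pi_j(\beta)=\prod_{l=1}^j\lambda_l/(\beta^2+\lambda_l)$. For $1\le j\le\ell$,

$$w_j=-\frac1{\lambda_j}\sum_i\pi_j(\beta_i)\beta_iv_i,\qquad u_{j+1}-u_j=-\frac1{\lambda_j}\sum_i\pi_j(\beta_i)\beta_i^2v_i.$$

So (18) becomes

$$\sum_{i=1}^\ell\pi_j(\beta_i)\,\beta_i(Av_i-\beta_iv_i)=0,\qquad j=1,\dots,\ell.$$

The quotient $\pi_j/\pi_\ell$ is a polynomial in $\beta^2$ of exact degree $\ell-j$, and the $\beta_i^2$ are distinct. Hence the matrix $(\pi_j(\beta_i))$ is nonsingular, and $Av_i=\beta_iv_i$ for every $i$. Lemma 2.1 gives $\beta_i\ge c_1\ge1$.

*The first trial of iteration $k+1$.* By (8), the multiplier of $d_{k+1}^0$ is at most $1/2$. We may assume that it tends to $\bar\lambda$ and that $d_{k+1}^0/\|F_k\|\to w$. If $\bar\lambda>0$, the constraint is eventually active, and

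$$\|u_1\|^2=\|w\|^2=\sum_i\left(\frac{\beta_i}{\beta_i^2+\bar\lambda}\right)^2\|v_i\|^2<\|u_1\|^2.$$

This is impossible, so $\bar\lambda=0$. By (10), $B_{k+1}d_{k+1}^0/\|F_k\|\to-u_1$, and therefore $w=T(w-u_1)$. The vector $w'=-\sum_iv_i/\beta_i$ satisfies the same equation. By (19), $Aw=Aw'=-u_1$.

Thus the true residual and the model residual of $d_{k+1}^0$ are both $o(\|F_k\|)$. The ratio of actual to predicted reduction tends to one, so this trial is eventually accepted. Then $u_2=0$, a contradiction. ■

**Theorem 3.1:** Let Assumption 2.1 hold with $c_1\ge1$. For every $\kappa\ge1$ there is $\delta>0$ such that every infinite run of Algorithm 2.1 satisfying (13) converges R-superlinearly to a solution $\hat x$:

$$\lim_{k\to\infty}\|F_k\|^{1/k}=\lim_{k\to\infty}\|x_k-\hat x\|^{1/k}=0. \tag{20}$$

The same holds for any infinite run that has a subsequence along which $x_k\to x^*$ and $B_k$, $B_k^{-1}$ are bounded. With finite caps, every run is infinite or stops at a solution.

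Proof: Take $\delta$ from Theorem 2.1. Fix $\varepsilon\in(0,1)$, and take $\tau'$ from Lemma 3.1. Divide the indices into consecutive blocks of length $n+1$. By (14), the blocks containing an index with $\xi_k>\tau'$ have density zero. Every other sufficiently late block reduces the residual by the factor $\varepsilon$, and no block increases it. Hence

$$\limsup_{k\to\infty}\|F_k\|^{1/k}\le\varepsilon^{1/(n+1)}.$$

Since $\varepsilon$ is arbitrary and $\|x_k-\hat x\|\le\sum_{j\ge k}\|F_j\|$, (20) follows.

For the second assertion, regard a late member of the subsequence as the initial iterate. The same $\delta$ works because the caps are nondecreasing. The last assertion is clear from Step 3. ■

We now compare these hypotheses with those of [6].

Proposition 3.1: Let $\bar p_k\equiv\infty$, and let $B_0$ be symmetric positive definite. If an infinite run satisfies the hypotheses of [6, Theorem 3.1], then $x_k\to\hat x$, $B_k\to J(\hat x)$, and $J(\hat x)$ is symmetric positive definite.

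Proof: By (4) and (5), $\|F_{k+1}\|=O(\|F_k\|^{1+\upsilon})$. So $\sum_k\|F_k\|^\upsilon<\infty$ and the iterates converge. By (6), $B_k\to J(\hat x)$ and $\|y_k-B_ks_k\|=O(\|F_k\|^{1+\upsilon})$. For large $k$, therefore,

$$s_k^TB_ks_k\ge\frac{\|B_ks_k\|^2}{\|B_k\|}\ge\frac{\|F_k\|^2}{4\|B_k\|},\qquad\frac{\det B_{k+1}}{\det B_k}=\frac{y_k^Ts_k}{s_k^TB_ks_k}=1+O(\|F_k\|^\upsilon).$$

Thus $\det B_k$ has a positive limit. ■

Remark The limit in Proposition 3.1 is an isolated solution. Every such run therefore satisfies the hypotheses of the second assertion of Theorem 3.1, with $x^*=\hat x$.

Two changes to the method give a Q-superlinear rate. We try the full quasi-Newton step first, under a generous bound on its length. We also admit residual steps, as in [9].

**Algorithm 3.1.**

Step 0. Choose $\rho,c\in(0,1)$, $x_0$ and a symmetric positive definite $B_0$. Put $\Gamma_k=\exp(k^{3/4})$ and $k:=0$.

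Step 1. If $F_k=0$, stop. Otherwise put $\hat d_k=-B_k^{-1}F_k$.

Step 2. If $\|\hat d_k\|\le\Gamma_k\|F_k\|$ and $\|F(x_k+\hat d_k)\|^2\le(1-\rho)\|F_k\|^2$, set $s_k=\hat d_k$ and go to Step 4.

Step 3. Find the least $p\ge0$ for which some $d\in\{d_k^p,-c^pF_k\}$ satisfies $\|F(x_k+d)\|^2\le(1-\rho c^{2p})\|F_k\|^2$. Set $s_k=d$.

Step 4. Set $x_{k+1}=x_k+s_k$, update $B_k$ as in Algorithm 2.1, increase $k$ by one and return to Step 1.

Assumption 3.1 The set $U$ is either $R^n$ or an open ball about some $x^*\in X^*$. The Jacobian is bounded and Hölder continuous of order $\upsilon$ on $U$, and it is symmetric at every solution in $U$. For some $\mu>0$,

$$F(x)^TJ(x)F(x)\ge\mu\|F(x)\|^2,\quad\forall x\in U. \tag{21}$$

By Lemma 2.1 with $z=x^*$, Assumption 2.1 with any $c_1>0$ implies Assumption 3.1 on a small ball, with $\mu=c_1/2$.

**Theorem 3.2:** Let Assumption 3.1 hold. If $U=R^n$, let $x_0$ be arbitrary. Otherwise let $x_0$ lie in a sufficiently small neighbourhood of $x^*$, which does not depend on $B_0$. Then Algorithm 3.1 is well defined, and it stops at a solution or converges to one. In the latter case $s_k=\hat d_k$ for all large $k$, and

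$$\sum_k\left(\frac{dist(x_{k+1},X^*)}{dist(x_k,X^*)}\right)^2<\infty. \tag{22}$$

Proof: The letter $C$ denotes constants independent of $k$, and $\asymp$ means that a ratio lies between two positive constants.

*Linear convergence.* By (21), for $0<t\le1$,

$$\|F(x_k-tF_k)\|^2\le(1-2\mu t+Ct^{1+\upsilon})\|F_k\|^2.$$

Here $C$ depends only on the smoothness constants and a bound for $\|F_0\|$. So $p$ is bounded in Step 3, and $\|F_{k+1}\|\le\theta\|F_k\|$ for a fixed $\theta<1$. The total step length is at most $\|F_0\|\sum_k\Gamma_k\theta^k$. If $U$ is a ball and $x_0$ is close to its centre, induction keeps all trial points in the ball of half the radius.

Suppose that the run is infinite. Then $x_k\to\hat x\in X^*\cap U$. Since $\Gamma_{k+j}\le\Gamma_k\Gamma_j$, we have $\|x_k-\hat x\|\le C\Gamma_k\|F_k\|$. Put $A=J(\hat x)$, and let $P$ project onto its range. Applying (21) at $\hat x+tv$ for eigenvectors $v$ of $A$, with $t\to0$, gives $A\succeq\mu P$.

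From now on $k$ is large. The number $\epsilon_k=C\theta^{\upsilon k/2}$ bounds $\|J-A\|$ on a ball about $\hat x$ that contains $N(x_k,\Gamma_k\|F_k\|)$. Since $\|y_k\|\asymp\|F_k\|$ and $\|y_k-As_k\|\le\epsilon_k\Gamma_k\|F_k\|$,

$$a_k:=\|A^{1/2}s_k\|\asymp\|F_k\|,\qquad\|s_k\|\le C\Gamma_ka_k.$$

*The inverse matrices.* Apply Lemma 2.2(1) with $t=\epsilon_k^{1/4}$. The corresponding values of $\sigma$ are summable, so $B_k\succeq m(A+\sqrt{\epsilon_k}I)$ for some $m>0$. Put

$$H_k=B_k^{-1},\qquad M_k=H_kA^{1/2},\qquad X_k=A^{1/2}H_kA^{1/2}-P.$$

Then $\|H_k\|\le C\epsilon_k^{-1/2}$, and $X_k$ is bounded. The inverse form of (3) is

$$H_{k+1}=\left(I-\frac{s_ky_k^T}{y_k^Ts_k}\right)H_k\left(I-\frac{y_ks_k^T}{y_k^Ts_k}\right)+\frac{s_ks_k^T}{y_k^Ts_k}.$$

Each outer factor has norm $O(\Gamma_k)$. Replacing $y_k$ by $As_k$ changes it by $O(\epsilon_k\Gamma_k^3)$ and changes the last term by $O(\epsilon_k\Gamma_k^4)$. The total change is $O(\nu_k)$, where $\nu_k=\Gamma_k^4\sqrt{\epsilon_k}$ is summable. With $u_k=A^{1/2}s_k/a_k$ and $\Pi_k=I-u_ku_k^T$, we obtain

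$$X_{k+1}=\Pi_kX_k\Pi_k+O(\nu_k), \tag{23}$$

$$M_{k+1}=M_k\Pi_k+\frac{s_k}{a_k}(u_k-\Pi_kX_ku_k)^T+O(\nu_k). \tag{24}$$

Let $e_k=\|X_ku_k\|$. In the Frobenius norm, (23) gives $\|X_{k+1}\|_F^2\le\|X_k\|_F^2-e_k^2+O(\nu_k)$. Hence $\sum_ke_k^2<\infty$. It also gives $\|X_{k+1}-X_k\|\le2e_k+O(\nu_k)$. By Young's inequality, the sequence

$$\zeta_k=\sum_{j\ge k}\theta^{j-k}(e_j+\nu_j)$$

is square summable.

*Accuracy of the full step.* In the spirit of [7], we write the error as the sum of the remaining steps. Put $w_k=A^{1/2}(\hat x-x_k)=\sum_{j\ge k}a_ju_j$. Then $\|w_k\|\le C\|F_k\|$, and

$$\|X_kw_k\|\le\sum_{j\ge k}a_j(e_j+\|X_j-X_k\|)\le C\zeta_k\|F_k\|.$$

Since $F_k=-A^{1/2}w_k+O(\epsilon_k\Gamma_k\|F_k\|)$,

$$\hat d_k=M_kw_k+O(\nu_k\|F_k\|),\qquad F_k+A\hat d_k=A^{1/2}X_kw_k+O(\nu_k\|F_k\|). \tag{25}$$

Consequently,

$$\|\hat d_k\|\le\Gamma_k\|F_k\|\quad\Longrightarrow\quad\|F(x_k+\hat d_k)\|\le C\zeta_k\|F_k\|. \tag{26}$$

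*Length of the full step.* If $s_k$ comes from Step 3, then $\|s_k\|\le Ca_k$, and (24) gives $\|M_{k+1}\|\le\|M_k\|+C$. If it comes from Step 2, then $\|w_{k+1}\|\le C\zeta_ka_k$ by (26). Since $w_k=a_ku_k+w_{k+1}$, (25) gives

$$s_k/a_k=M_k(u_k+O(\zeta_k))+O(\nu_k).$$

In this case (24) becomes $M_{k+1}=M_k(I+O(\zeta_k))+O(\nu_k)$. In both cases,

$$\|M_{k+1}\|\le(1+C\zeta_k)\|M_k\|+C.$$

By the Cauchy–Schwarz inequality, the partial sums of $\zeta_k$ are $O(\sqrt k)$. Hence $\|M_k\|\le\exp(C\sqrt k)=o(\Gamma_k)$. By (25) and (26), Step 2 succeeds for all large $k$, and $\|F_{k+1}\|\le C\zeta_k\|F_k\|$.

Finally, by (21), $\|F\|$ decays at rate at least $\mu$ along the trajectory of $\dot x=-F(x)$ from $x_k$. This trajectory has length at most $\|F_k\|/\mu$, so it stays in $U$ and tends to a solution. Thus $dist(x_k,X^*)\asymp\|F_k\|$, and (22) follows. ■

## IV. Examples

The following examples are analytical. No numerical experiments are reported.

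Example 4.1 (a constraint that is always active): Let $F(x)=(x_1,0)^T$ on $R^2$, so that $c_1=1$. Consider matrices of the form

$$B=\begin{pmatrix}1+Dg^2&Dg\\Dg&D\end{pmatrix},\qquad B^{-1}=\begin{pmatrix}1&-g\\-g&g^2+1/D\end{pmatrix},$$

with $\frac12\le D\le1$ and small $g>0$. By homogeneity, take $F_k=(1,0)^T$. The full step has length $\sqrt{1+g^2}>1$. So the first trial $d$ has $\|d\|=1$ and $\lambda>0$. Solving $(B+\lambda B^{-1})d=-F_k$ gives $d=-(1,-g_+)^T/\sqrt{1+g_+^2}$, where

$$g_+=\frac{g(D-\lambda)}{D+\lambda(g^2+1/D)},\qquad1+\lambda(1+gg_+)+Dg(g-g_+)=\sqrt{1+g_+^2}.$$

The first equation gives $|g_+|\le g$, so the second gives $\lambda=O(g^2)$. Substituting back yields $\lambda=g^2/2+O(g^4)$ and $g-g_+\asymp g^3$.

The residual is multiplied by $1-(1+g_+^2)^{-1/2}\asymp g^2$, so the trial is accepted. The updated matrix has the same form, with parameters $g_+$ and $D_+$, where $1/D_+=1/D+(g-g_+)^2$. If $D_0=1$ and $g_0$ is small, then $D_k\ge\frac12$ throughout and $g_k^2\asymp1/k$. The run is infinite, the constraint is always active, and

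$$\|F_{k+1}\|/\|F_k\|\asymp1/k.$$

Thus (5) fails for every $\upsilon>0$.

Example 4.2 (two restrictions): Let $F(x)=x$ on $R$, and let $B_0>2/\rho$. A trial $d=-tx_0$ with $0<t\le1/B_0$ has reduction ratio

$$\frac{2-t}{B_0(2-B_0t)}\le\frac2{B_0}<\rho.$$

Without a cap, the inner loop never ends. Next let $F(x)=c_1x$ with $0<c_1<1$. Algorithm 2.1 then gives $|x_{k+1}|\ge(1-c_1)|x_k|$. So the threshold $c_1\ge1$ in Theorem 3.1 cannot be lowered.

Example 4.3 (nonlinear singular systems): For $n\ge2$, the map $F(x)=(\|x\|^2-1)x$ satisfies Assumption 2.1 with $c_1=1$ near every point of the unit sphere. There $J(x)=2xx^T$ has rank one. Next let $F(x)=Q^T\nabla\phi(Qx)$, where $Q$ is any nonzero matrix and $\phi$ is strongly convex with a bounded, Hölder continuous Hessian. Since $F(x)$ lies in the range of $Q^T$, Assumption 3.1 holds with $U=R^n$.

## V. Conclusions

Under Hölder continuity, an error bound with $c_1\ge1$, and symmetric semidefiniteness of the Jacobian at the solutions, infinite runs of the BFGS trust region method converge locally R-superlinearly from every positive definite initial matrix. No accuracy or boundedness of the later matrices is assumed. The neighbourhood depends on the initial matrix, and we have not determined whether the rate of the unchanged method is always Q-superlinear. Algorithm 3.1 attains a Q-superlinear rate for every error bound constant, and it does so globally when Assumption 3.1 holds on $R^n$.
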